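# Convex Cells Cannot Attain the Rate-Distortion Function of Symmetric α-Stable Sources under the Strength Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ezzeddine, Fahs and Abou-Faycal showed that a memoryless symmetric $\alpha$-stable source ($0<\alpha<2$) of unit strength has rate-distortion function $\log(1/D)$ when distortion is the strength of the error. We ask how far their scalar quantizers can be improved by vector quantizers with convex cells. For every $0<D<1$, these stay a positive distance above the rate-distortion function, whatever their dimension. The least excess rate is $(1-D)/\log\frac{e}{1-D}$, up to factors depending only on $\alpha$, and entropy-coded scalar quantizers already attain this order. In the high-rate limit, the least excess rate for the Cauchy source is between $0.157$ and $0.331$ bit per sample. For $\alpha\le1$, convex cells save at most $0.833$ bit over the uniform quantizer in that limit, although its loss grows like $\log(1/\alpha)$. With arbitrary cells in a fixed dimension $n$, the high-rate loss is $\frac1n\log\frac1\alpha+O_n(1)$ as $\alpha\to0$. Finally, a positive gap persists for subquadratic difference distortions, including $|x|^p$ with $0<p<2$, for every source with a positive continuous density and finite expected distortion.

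## I. Introduction

Shannon proved that the rate-distortion function of a source can be approached by quantizing long blocks [1]. Under the Mean Square Error (MSE), this can be done with convex cells, since each block is best assigned to its nearest representation point. Most practical structures also produce convex cells [2]. Examples are lattice and trellis codebooks searched optimally in the Euclidean metric, linear transforms followed by scalar quantizers, and trees of hyperplane tests.

For heavy-tailed sources, Ezzeddine, Fahs and Abou-Faycal [3] replace the MSE by the *strength* of the error, a notion introduced in [4] and studied for the Cauchy law in [5]. They find the rate-distortion function of symmetric stable sources, show that optimal scalar cells obey the midpoint rule, and analyze the uniform quantizer at high rate. Their formulas place that quantizer $0.772$ bit above the limit for a Cauchy source. The corresponding Gaussian loss is $0.255$ bit [6], and convex cells recover all of it as the dimension grows. Can they do the same for a heavy-tailed source?

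Earlier converses do not settle this question. High-resolution results for difference and Orlicz distortions [7]–[9] allow arbitrary cells in a given dimension, so they cannot detect a loss caused by convexity. Convexity of optimal cells has been studied for the MSE [10] and for Bregman divergences [11]. The recent work [12] describes optimal reconstruction laws under the Cauchy strength, without restricting the cells. We know of no earlier lower bound on the cost of convex cells under these distortions that is uniform in the dimension.

We obtain four results.

- **Every rate.** For symmetric $\alpha$-stable sources with $0<\alpha<2$, we find the order of the excess rate of convex cells at every positive rate. They always retain a fraction, depending only on $\alpha$, of the loss of the best scalar quantizer.
- **Other distortions.** For sources with positive continuous densities, a gap exists under every subquadratic difference distortion with finite mean. This covers the fractional moments discussed in [3].
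- **High rate.** For $\alpha\le1$, convex cells save at most $0.833$ bit over the uniform quantizer. For the Cauchy source, their least loss is between $0.157$ and $0.331$ bit.
- **Arbitrary cells.** As $\alpha\to0$, we construct lattice quantizers of fixed dimension $n$ that divide the leading term of the high-rate loss by $n$, and we prove a matching converse.

Section II gives the definitions. Section III bounds the cost of one convex cell and states the results for all rates, whose proofs are in Appendix B. Section IV treats high rates, and Section V concludes. Appendix A lists the standard facts that we use.

***Notations:*** Logarithms are natural, and rates are in nats unless bits are specified. We write $h(\cdot)$ for differential entropy, $\mathrm{KL}$ for relative entropy, and $\gamma_{\rm e}$ for Euler's constant. A Probability Density Function (PDF) is identified with its law. The variables $U$, $T$ and $G$ are respectively uniform on $(-\frac12,\frac12)$, standard exponential and standard Gaussian. The positive constants $c,C$ depend only on $\alpha$ and may change between lines.

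## II. Preliminaries

### A. Stable Sources and Their Strength

Fix $0<\alpha<2$. Let $Z$ have characteristic function $e^{-|\omega|^\alpha/\alpha}$ and PDF $f$. Put
$$\rho=-\log f,\qquad h_\alpha=h(Z),\qquad B=\sup|\rho'|<\infty .$$

**Definition 1** ([4]). The strength of a random variable $W$ is
$$s_\alpha(W)=\inf\{s>0:\mathsf E\rho(W/s)\le h_\alpha\}.$$

Since $\rho$ is continuous and increases with $|x|$, for $d>0$ we have
$$s_\alpha(W)\le d\iff \mathsf E\rho(W/d)\le h_\alpha. \tag{1}$$

Strength is homogeneous, so we normalize the source to unit strength. Its samples $X_i$ are then independent with PDF $f$. By [3, Theorem 2],
$$R(D)=\log(1/D),\qquad 0<D<1 .$$

### B. Quantizers

**Definition 2.** An $n$-dimensional quantizer has a seed $S$, independent of the source and known at both ends. The seed measurably specifies countably many disjoint Borel cells covering $\mathbb R^n$ up to a null set, and an arbitrary representation point for each cell. Let $V$ be the index of the cell $K$ containing $X^n$, and let $Y^n$ be its representation point. The *rate* is $H(V|S)/n$. The *distortion* is, as in [3],
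$$\frac1n\sum_{i=1}^nD_i,\qquad D_i=s_\alpha(X_i-Y_i).$$

Each $D_i$ is positive, because $X_i\ne Y_i$ almost surely. We consider three infima of the rate at distortion at most $D$:

- $R_n(D)$, over all quantizers of dimension $n$;
- $R_{\rm cvx}(D)$, over quantizers of all dimensions with convex cells;
- $R_{\rm sc}(D)$, over scalar quantizers whose cells are intervals.

Our lower bounds also apply to fixed-rate codes, since $H(V|S)\le\log M$ for $M$ cells.

Let $\mu$ be the law of a block from a memoryless source with PDF $f_X$, and write $\mu_K=\mu(\cdot|K)$. For positive PDFs $\nu_i=w_if_X$,
$$-\log\mu(K)=\mathrm{KL}\Big(\mu_K\Big\|\bigotimes_i\nu_i\Big)+\sum_i\int\log w_i(x_i)\,d\mu_K . \tag{2}$$
The left side has expectation $H(V|S)$.

For the stable source and $\lambda>1/(1+\alpha)$, set $N_\lambda=\int f^\lambda$ and $f_\lambda=f^\lambda/N_\lambda$. Choose
$$\nu_i(x)=D_i^{-1}f_\lambda\big((x-Y_i)/D_i\big). \tag{3}$$
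Averaging (2), and using (1) and Jensen's inequality, shows that every quantizer of distortion at most $D$ satisfies
$$\frac{H(V|S)}n-R(D)\ge\frac1n\mathsf E\,\mathrm{KL}\Big(\mu_K\Big\|\bigotimes_i\nu_i\Big)-\log N_\lambda+(1-\lambda)h_\alpha. \tag{4}$$
The last two terms vanish when $\lambda=1$.

In the other direction, suppose that all cells have volume $v$ and $\ell_1$-diameter at most $t$. The cell containing $x^n$ then has probability at least $ve^{-Bt}\prod_if(x_i)$, so
$$H(V|S)\le nh_\alpha-\log v+Bt. \tag{5}$$
A uniformly shifted scalar grid of step $D/s_\alpha(U)$ has a uniform error of strength $D$. Hence
$$R_{\rm sc}(D)-R(D)\le\sigma_\alpha+CD,\qquad \sigma_\alpha:=h_\alpha+\log s_\alpha(U). \tag{6}$$
The number $\sigma_\alpha$ is the high-rate loss of the uniform quantizer studied in [3].

## III. The Rate-Distortion Function under Convex Cells

### A. The Cost of One Convex Cell

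By (4), a nearly optimal quantizer must have nearly stable errors within its cells. If the source were flat on a convex cell, these errors would instead be log-concave. The difficulty is that the source is not flat, particularly at low rates or in high dimensions. We handle this by revealing a random set of coordinates, chosen so that the remaining ones have an exactly log-concave law.

Let $f_X$ be positive and continuous. For a PDF $q$, define
$$\delta(q)=\inf\{\mathrm{KL}(p\|q):p\text{ is a log-concave PDF}\}.$$
This quantity is unchanged by invertible affine changes of variable. Given a positive PDF $\nu$ and a log-concave function $0\le g\le f_X$ with $\int g>0$, put
$$\pi_g=\int\frac{\nu g}{f_X},\qquad q_g=\frac{\nu g}{\pi_gf_X}.$$
Define
$$k(\nu)=\sup_g\Big[-\log\big(1-\pi_g+\pi_ge^{-\delta(q_g)}\big)\Big]\ge0 .$$

**Lemma 1.** *For every convex $K\subset\mathbb R^n$ with $\mu(K)>0$ and all positive PDFs $\nu_1,\dots,\nu_n$,*
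$$\mathrm{KL}\Big(\mu_K\Big\|\bigotimes_i\nu_i\Big)\ge\sum_ik(\nu_i).$$

*Proof.* Choose an admissible $g_i$ for each $i$, with associated $\pi_i$ and $q_i$. Independently erase each coordinate $x_i$ with probability $g_i(x_i)/f_X(x_i)$. Let $O$ record the erased positions and the values of the other coordinates.

Under $\bigotimes_i\nu_i$, the erasures are independent with probabilities $\pi_i$. Given $O$, the erased coordinates are independent with PDFs $q_i$.

Under $\mu_K$, the erased coordinates given $O$ have a joint PDF proportional to
$$\mathbf 1_K(x^n)\prod_{i\text{ erased}}g_i(x_i).$$
This function is log-concave in the erased coordinates, and so are its marginals (Property 2-1).

Let $b_i$ be the probability under $\mu_K$ that coordinate $i$ is erased. Relative entropy to a product law is at least the sum of the marginal relative entropies. Applying this to both terms of the chain rule with respect to $O$ gives
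$$\mathrm{KL}\Big(\mu_K\Big\|\bigotimes_i\nu_i\Big)\ge\sum_i\Big[b_i\log\frac{b_i}{\pi_i}+(1-b_i)\log\frac{1-b_i}{1-\pi_i}+b_i\delta(q_i)\Big].$$
By the log-sum inequality, the $i$th bracket is at least $-\log(1-\pi_i+\pi_ie^{-\delta(q_i)})$. Take the supremum over each $g_i$. ∎

We use two bounds on $k$, valid for every admissible $g$:
$$k(\nu)\ge\pi_g\big(1-e^{-\delta(q_g)}\big), \tag{7}$$
$$k(\nu)\ge-\log\big(1-\pi_g+e^{-\delta(\nu)}\big). \tag{8}$$
The first follows from $-\log(1-x)\ge x$. For the second, $q_g\le\nu/\pi_g$ gives $\delta(q_g)\ge\delta(\nu)+\log\pi_g$.

**Lemma 2.** *For every PDF $q$, bounded interval $I$ and $t>0$,*
$$\delta(q)\ge\tfrac18\Big(\big[q(I-t)\,q(I+t)-q(I)^2\big]^+\Big)^2 .$$

*Proof.* If $p$ is log-concave, so is the convolution $u\mapsto p(I+u)$. Hence $p(I-t)p(I+t)\le p(I)^2$. The bracket is therefore at most $4\epsilon$, where $\epsilon=\sup_A|p(A)-q(A)|$. Pinsker's inequality gives $\mathrm{KL}(p\|q)\ge2\epsilon^2$. ∎

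### B. The Excess Rate for Stable Sources

Define $\psi(z)=z/\log(e/z)$ for $0<z\le1$, and $\psi(z)=0$ for $z\le0$.

**Theorem 1** (Convex cells at every rate). *For each $0<\alpha<2$ there are $c_\alpha,C_\alpha>0$ such that the unit-strength symmetric $\alpha$-stable source satisfies, for all $0<D<1$,*
$$c_\alpha\psi(1-D)\le R_{\rm cvx}(D)-R(D)\le R_{\rm sc}(D)-R(D)\le C_\alpha\psi(1-D).$$

In terms of $R=R(D)$, the excess rate is of order $1$ at high rates and of order $R/\log(1/R)$ at low rates.

**Remark 1.** Suppose that each cell of a quantizer can be partitioned into at most $M$ convex sets. Transmitting the index of the piece adds at most $(\log M)/n$ to the rate. Thus a quantizer of distortion $D$ and rate $R(D)+\epsilon$ must have
$$M\ge\exp\{n(c_\alpha\psi(1-D)-\epsilon)\}.$$

### C. Extension to Other Distortion Measures

Call $\varphi:\mathbb R\to[0,\infty)$ *subquadratic* if it is even and continuous, vanishes at $0$, is nondecreasing and unbounded on $[0,\infty)$, and satisfies
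$$\lim_{x\to\infty}\big[\varphi(x+t)+\varphi(x-t)-2\varphi(x)\big]=0\quad\text{for every }t>0. \tag{9}$$
Examples are $|x|^p$ for $0<p<2$, the Huber loss, and $\log(1+x^2/s^2)$. Let
$$R^\varphi(D)=\inf\{I(X;Y):\mathsf E\varphi(X-Y)\le D\}.$$
Define $R^\varphi_{\rm cvx}(D)$ as before, with distortion $\frac1n\sum_i\mathsf E\varphi(X_i-Y_i)$.

**Theorem 2** (Extension to subquadratic distortions). *Let $\varphi$ be subquadratic. Consider a memoryless source with a continuous, everywhere positive PDF and $\mathsf E\varphi(X)<\infty$. If $D>0$ and $R^\varphi(D)>0$, then*
$$R^\varphi_{\rm cvx}(D)>R^\varphi(D).$$

The conclusion fails for $\varphi(x)=x^2$, where nearest-neighbor encoding gives equality.

## IV. High-Rate Quantizers

### A. Quantizers with Convex Cells

We return to the stable source. Let $\underline L_\alpha$ and $\overline L_\alpha$ be the lower and upper limits of $R_{\rm cvx}(D)-R(D)$ as $D\to0$.

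**Theorem 3** (High-rate loss of convex cells).

1. *For $0<\alpha\le1$,*
$$\sigma_\alpha-\gamma_{\rm e}\le\underline L_\alpha\le\overline L_\alpha\le\sigma_\alpha.$$
2. *For the Cauchy source,*
$$\log\frac{2\pi s_1(T)}e\le\underline L_1\le\overline L_1\le\log\frac{4\pi s_1(G)}{\sqrt{2\pi e}} .$$

Part 1 is most informative for small $\alpha$, since Theorem 4 below implies $\sigma_\alpha\ge\log\frac{1-\alpha}\alpha$. We first reduce both converses to a scalar inequality.

**Lemma 3.** *Let $\lambda>1/(1+\alpha)$. Suppose that every $W$ with an even log-concave PDF satisfies*
$$h(W)\le h_\alpha-\kappa+\lambda\big(\mathsf E\rho(W)-h_\alpha\big). \tag{10}$$
*Then $\underline L_\alpha\ge\kappa$.*

*Proof.* By rearrangement (Property 2-2), (10) holds for all log-concave laws. Thus
$$\delta(f_\lambda)\ge\delta_0:=\kappa+\log N_\lambda+(\lambda-1)h_\alpha.$$
Take $\nu_i$ from (3) and $g(x)=f(Y_i)e^{-B|x-Y_i|}$. Then $e^{-2B|x-Y_i|}\le g/f\le1$, so
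$$\pi_g\ge\int f_\lambda(u)e^{-2BD_i|u|}du .$$
At least a fraction $1-\sqrt D$ of the coordinates have $D_i\le\sqrt D$. For these, (8) gives $k(\nu_i)\ge\delta_0-o(1)$ as $D\to0$, uniformly over quantizers and cells. For the others, $k(\nu_i)\ge0$. Apply Lemma 1 and (4). ∎

*Proof of Theorem 3.* Let $W$ have an even log-concave PDF. By Property 2-3, we may write $|W|=\tau(T)$ with $\tau$ increasing and concave, $\tau(0)=0$, and
$$h(W)=\log(2e)+\mathsf E\log\tau'(T). \tag{11}$$

*Part 1.* The upper bound is (6). For the lower bound, the facts $\tau(u)\ge u\tau'(u)$ and $\mathsf E\log T=-\gamma_{\rm e}$ give
$$h(W)\le\mathsf E\log|W|+\log(2e)+\gamma_{\rm e}.$$
Khinchin's representation of a symmetric unimodal law gives $W\overset d=AU$, with $A>0$ independent of $U$. Since $\mathsf E\log|U|=-\log(2e)$, we obtain
$$h(W)\le\mathsf E\log A+\gamma_{\rm e}.$$

By Property 1-4, $t\mapsto\rho(e^t)$ is convex. Its slope increases from $0$ to $1+\alpha$. Therefore $\Gamma(t)=\mathsf E\rho(e^tU)$ is convex, with $0<\Gamma'<1+\alpha$. The last inequality is strict because $U$ has mass arbitrarily near zero.

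Put $t_*=-\log s_\alpha(U)$, so that $\Gamma(t_*)=h_\alpha$, and let $\lambda=1/\Gamma'(t_*)$. The tangent inequality gives
$$\lambda\big(\mathsf E\rho(W)-h_\alpha\big)=\lambda\big(\mathsf E\Gamma(\log A)-\Gamma(t_*)\big)\ge\mathsf E\log A-t_* .$$
Thus (10) holds with $\kappa=h_\alpha-t_*-\gamma_{\rm e}=\sigma_\alpha-\gamma_{\rm e}$.

*Part 2, converse.* Here $\rho(x)=\log\pi+\log(1+x^2)$ and $h_1=\log4\pi$. We show that a Laplace law is extremal in (10). Put
$$z=s_1(T),\qquad \phi(u)=\log(1+u^2/z^2),\qquad a(u)=\log\big(z\tau'(u)\big).$$
Then $\mathsf E\phi(T)=\log4$. The function $a$ is nonincreasing, bounded above, and integrable against $e^{-u}$ by (11). Convexity of $\phi(e^t)$, followed by Jensen's inequality, gives
$$\phi(z\tau(u))\ge\phi(u)+u\phi'(u)\log\frac{z\tau(u)}u\ge\phi(u)+\phi'(u)\int_0^ua(v)\,dv.$$
Integrate against $e^{-u}$ and use (11). For every $\lambda>0$,
$$\lambda\big(\mathsf E\rho(W)-h_1\big)-h(W)+\log\frac{2e}z\ge\int_0^\infty a(u)N(u)\,du, \tag{12}$$
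where
$$N(u)=\int_u^\infty\big(\lambda\phi'(v)-1\big)e^{-v}dv.$$

Choose $1/\lambda=\mathsf E[T\phi'(T)]$, so that $\int_0^\infty N=0$. Section IV-C shows that $0.48<z<0.49$. Using $e^{-zx}\ge1-zx$ on $[0,2]$,
$$\frac1\lambda=2-2z\int_0^\infty\frac{e^{-zx}}{1+x^2}dx\le2-2z\Big(\arctan2-\frac z2\log5\Big)<1.32<\log4.$$
In particular $\lambda>1/2$. Integration by parts gives $N(0)=\lambda\log4-1>0$.

The function $\phi'(v)=2v/(z^2+v^2)$ rises from zero and then falls to zero. Hence $N$ increases, then decreases, and finally increases to $0$. It therefore changes sign exactly once, from positive to negative, at some $u_0$. Consequently
$$\int_0^\infty aN=\int_0^\infty\big(a-a(u_0)\big)N\ge0.$$
By (12), inequality (10) holds with $\kappa=\log4\pi-\log(2e/z)$, as required.

*Part 2, achievability.* Consider the test channel $Y=X+\eta G$ with independent noise and $\eta=D/s_1(G)$. Its error has strength $D$. Since $h(Y)\le\mathsf E\rho(Y)\le h_1+B\eta$,
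$$I(X;Y)\le h_1+B\eta-\log\big(\eta\sqrt{2\pi e}\big). \tag{13}$$

We use the Poisson representation of Li and El Gamal [13, Theorem 1 and its proof]. The seed consists of independent samples $\mathbf y_j$ from the law of $Y^n$ and, independently, the arrival times $t_j$ of a unit-rate Poisson process. On input $\mathbf x$, select the index minimizing $t_jp_{Y^n}(\mathbf y_j)/p_{Y^n|X^n}(\mathbf y_j|\mathbf x)$. Their result states that the selected point has the prescribed conditional law, and that its index has entropy at most $nI(X;Y)+O(\log n)$.

For our channel, the rule minimizes
$$\|\mathbf x-\mathbf y_j\|^2+2\eta^2\log\big(t_jp_{Y^n}(\mathbf y_j)\big).$$
With ties broken by index, each cell is an intersection of half-spaces. Thus $R_{\rm cvx}(D)\le I(X;Y)$, and (13) completes the proof. ∎

### B. Quantizers with Arbitrary Cells

**Theorem 4** (High-rate loss in dimension $n$). *For the unit-strength symmetric stable source with $0<\alpha<1$, and every $n\ge1$,*
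$$\liminf_{D\to0}\,[R_n(D)-R(D)]\ge\frac1n\log\frac{1-\alpha}\alpha .$$
*If $\alpha\le1/(100n)$, then also*
$$\limsup_{D\to0}\,[R_n(D)-R(D)]\le\frac1n\log\frac1\alpha+\log n+11 .$$

Together with Theorem 3, this shows that for sufficiently small $\alpha$, at high rate, a two-dimensional quantizer outperforms convex-cell quantizers of every dimension. Its advantage is unbounded as $\alpha\to0$. The additive constant has not been optimized.

*Proof. Converse.* Put $\beta=\alpha/(e(1-\alpha))$. By Property 1-5, the set $\{f>t\}$ has length at most $\beta/t$. The same holds for every shifted and rescaled version of the PDF $f$.

Use (3) with $\lambda=1$, write $w_i=\nu_i/f$, and choose $i$ with $D_i\le D$. Fix a cell. On $|x-Y_i|\le\sqrt D$, the PDF $f$ is within a factor $e^{B\sqrt D}$ of $f(Y_i)$. Using the length bound there and Markov's inequality elsewhere, we get, for all $t>0$,
$$t\int_{\{w_i>t\}}f\le\beta_D:=\beta e^{2B\sqrt D}+\Pr\big(|Z|>D^{-1/2}\big).$$

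Let $w(x^n)=\prod_jw_j(x_j)$. Each $w_j$ has mean one under $f$, so conditioning on the other coordinates gives $\mu(w>t)\le\beta_D/t$. It follows that
$$\mu_K\big(\mu(K)w>t\big)\le\beta_D/t.$$
Integrating this tail bound yields
$$\mathrm{KL}\Big(\mu_K\Big\|\bigotimes_j\nu_j\Big)=-\int\log\big(\mu(K)w\big)\,d\mu_K\ge-\log(e\beta_D).$$
Apply (4) and let $D\to0$.

*Construction.* We choose a lattice point that makes the product of the coordinate errors small. The analysis uses the classical second-moment argument for inhomogeneous Diophantine approximation [14, Ch. VII].

Let $t_0$ and $\varsigma$ be the mean and standard deviation of $\log|Z|$. Property 1-3 gives $100n\le1/\alpha\le\varsigma\le2/\alpha$. The PDF of $\log|Z|$ is $2e^tf(e^t)$, which is log-concave. Property 2-4 and the Gaussian entropy bound give
$$\rho(e^t)\le t+\log(32\varsigma)\qquad\text{for }|t-t_0|\le\varsigma/9, \tag{14}$$
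$$t_0+\log(2\varsigma)\le h_\alpha\le t_0+\log\big(2\varsigma\sqrt{2\pi e}\big). \tag{15}$$
Set
$$Q=\big\lceil e^{\varsigma/(40n)}\big\rceil,\qquad \mathcal H=\Big(\sum_{j=1}^Q\frac1j\Big)^{n-1},\qquad \Delta=e^{t_0-4}\mathcal H^{1/n}.$$

The seed contains $(\theta,\xi)$, uniform on $[0,1)^{n-1}\times[0,1)$. In units of $D\Delta$, the codebook is the shifted lattice
$$\big\{(\mathbf k,\ \xi+\langle\mathbf k,\theta\rangle+j):\mathbf k\in\mathbb Z^{n-1},\ j\in\mathbb Z\big\}.$$
Given an input $x^n$ in these units, form one candidate for each $\mathbf a\in\{1,\dots,Q\}^{n-1}$. Take $k_i=\lfloor x_i\rfloor+1-a_i$, and choose $j$ so that the last error $e_n(\mathbf a)$ lies in $[-\frac12,\frac12)$. The other errors satisfy $|e_i|\le a_i$. Write $\Pi(\mathbf a)=\prod_{i<n}a_i$, and select the lexicographically first candidate attaining
$$m=\min_{\mathbf a}\Pi(\mathbf a)\,|e_n(\mathbf a)|\le\tfrac12 .$$
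This rule commutes with lattice translations. In the original units, its cells are therefore translates of one bounded set, of volume $(D\Delta)^n$ and diameter $O(D)$.

Fix the input. The errors $e_n(\mathbf a)$ are uniform and pairwise independent over the seed. For $\epsilon\le\frac12$, the number of candidates with $\Pi(\mathbf a)|e_n(\mathbf a)|\le\epsilon$ has mean $2\epsilon\mathcal H$ and variance at most its mean. Chebyshev's inequality gives $\Pr(m>\epsilon)\le1/(2\epsilon\mathcal H)$, and this is trivial for larger $\epsilon$. Hence
$$\mathsf E\log\max\{m,1/\mathcal H\}\le\tfrac12-\log\mathcal H. \tag{16}$$

For the selected candidate, put $a_n=\max\{|e_n|,1/(\mathcal H\Pi(\mathbf a))\}$. Since $1\le\mathcal H\le Q^{n-1}$, all of $a_1,\dots,a_n$ lie in $[Q^{-2n},Q]$, and
$$|\log(\Delta a_i)-t_0|\le4+2n\log Q\le4+2n+\varsigma/20\le\varsigma/9 .$$
Their product is $\max\{m,1/\mathcal H\}$. By (14)–(16),
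$$\mathsf E\sum_i\rho(\Delta e_i)\le n\log(32\varsigma\Delta)+\tfrac12-\log\mathcal H\le nh_\alpha .$$
Include a uniform permutation of the coordinates in the seed. All coordinate errors then have the same law, so each has strength at most $D$ by (1).

By (5), the limiting excess rate is at most $h_\alpha-\log\Delta$. Since $\mathcal H\ge(\varsigma/(40n))^{n-1}$, inequality (15) bounds this by
$$\tfrac1n\log\varsigma+\log(40n)+4+\log\big(2\sqrt{2\pi e}\big)\le\tfrac1n\log\tfrac1\alpha+\log n+11 .\qquad∎$$

### C. Numerical Analysis

The Cauchy strengths in Theorem 3 are found by setting the following decreasing functions of $s$ equal to $\log4\approx1.3863$:
$$\mathsf E\log(1+T^2/s^2)=\big(\pi-2\,\mathrm{Si}(s)\big)\sin s-2\,\mathrm{Ci}(s)\cos s,$$
$$\mathsf E\log(1+G^2/s^2)=-\gamma_{\rm e}-\log(2s^2)+\sqrt{2\pi}\int_0^se^{u^2/2}\,\mathrm{erfc}(u/\sqrt2)\,du .$$
Here $\mathrm{Si}$ and $\mathrm{Ci}$ are the sine and cosine integrals. The first function exceeds $1.39$ at $s=0.48$ and is below $1.37$ at $s=0.49$. This gives the bracket used in the proof. The rounded values are as follows.

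| Error law | Strength | Loss (bits per sample) | Role |
|---|---|---|---|
| Uniform | $s_1(U)=0.1359$ | $0.772$ | Uniform quantizer of [3] |
| Gaussian | $s_1(G)=0.4136$ | $0.331$ | Achievable with convex cells |
| Laplace | $s_1(T)=0.4825$ | $0.157$ | Lower bound for all convex cells |

The Laplace law gives equality in (10), so Lemma 3 cannot yield a larger Cauchy constant.

## V. Conclusion

For symmetric $\alpha$-stable sources under the strength distortion, convex cells in any dimension reduce the excess rate of the best entropy-coded scalar quantizer by at most a factor depending on $\alpha$. Approaching the rate-distortion function of [3] requires cells made of exponentially many convex pieces. For small $\alpha$, we found the leading term of the high-rate loss, both for convex cells and for arbitrary cells of fixed dimension. We have not determined the exact high-rate loss of convex cells for the Cauchy source, which lies between $0.157$ and $0.331$ bit.

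## Appendix A: Some Properties of Stable and Log-Concave Distributions

**Properties 1.** *Let $0<\alpha<2$.*

1. *The PDF $f$ is even, positive, smooth and strictly decreasing on $(0,\infty)$.*
2. *As $x\to\infty$, $f(x)\sim cx^{-1-\alpha}$ and $f^{(j)}(x)=O(x^{-1-\alpha-j})$ for $j=1,2$. Hence $\rho'$, $x\rho'$ and $x^2\rho''$ are bounded, and $\mathsf Ee^{\epsilon\rho(Z)}<\infty$ for small $\epsilon>0$.*
3. *$\operatorname{Var}\log|Z|=\frac{\pi^2}6\big(\alpha^{-2}+\frac12\big)$.*
4. *For $\alpha\le1$, the PDF $2e^tf(e^t)$ of $\log|Z|$ is log-concave.*
5. *For $\alpha<1$, $2|x|f(x)\le\alpha/(e(1-\alpha))$.*

*Proof.* Items 1–3 are standard [15].

For item 4, $Z$ is distributed as a multiple of $\sqrt A\,G$, with $A$ an independent positive $(\alpha/2)$-stable variable. Simon [16] proved that $\log A$ has a log-concave PDF when $\alpha/2\le1/2$. The PDF of $\log|G|$ is also log-concave, and convolution preserves this property.

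For item 5, the representation in [17] expresses $\log|Z|$ as $-\frac{1-\alpha}\alpha\log T$ plus an independent variable. The PDF of $\log T$ is at most $1/e$. ∎

**Properties 2.**

1. *Marginals and convolutions of integrable log-concave functions are log-concave.*
2. *Symmetric decreasing rearrangement of a log-concave PDF on $\mathbb R$ preserves log-concavity and entropy, and does not increase the mean of $\rho$.*
3. *If $W$ has an even log-concave PDF, then $|W|\overset d=\tau(T)$, where $\tau$ is increasing and concave, $\tau(0)=0$ and $\tau'(0+)<\infty$. Moreover, (11) holds.*
4. *A log-concave PDF with mean $t_0$ and standard deviation $\varsigma$ is at most $1/\varsigma$ everywhere, and at least $1/(16\varsigma)$ on $|t-t_0|\le\varsigma/9$.*

*Proof.* Item 1 is in [18].

For item 2, the length of $\{p\ge e^{-s}\}$ is concave in $s$ wherever this set is nonempty. Rearrangement centers these intervals without changing their lengths.

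Item 3 is the increasing failure rate representation [19]. Take $\tau$ to be the inverse of the convex function $x\mapsto-\log\Pr(|W|>x)$, and change variables in the entropy.

Item 4 follows from [20, Lemma 5.5 and Theorem 5.14]. ∎

## Appendix B: Proofs of Theorems 1 and 2

### A. Proof of Theorem 1

Write
$$\nu_{y,d}(x)=d^{-1}f\big((x-y)/d\big),\qquad m(y,d)=\min\{1,\ y^2+(1-d)^2\}.$$

**Lemma 4.** *For the stable source, $k(\nu_{y,d})\ge c\,m(y,d)$ for all $y\in\mathbb R$ and $0<d\le1$.*

*Proof.* Otherwise there are $(y_j,d_j)$ with $\theta_j^2:=m(y_j,d_j)>0$ and $k(\nu_{y_j,d_j})/\theta_j^2\to0$. Pass to a subsequence along which $(y_j,d_j)\to(y,d)\in[-\infty,\infty]\times[0,1]$. Put
$$\ell_j(u)=\rho(y_j+d_ju)-\rho(y_j)-\rho(u)+\rho(0).$$
Along a further subsequence, $\ell_j/\theta_j$ converges locally uniformly to a function $\ell$. There are three cases.

- If $|y|=\infty$ or $d=0$, then $\theta_j\to1$. Since $\rho'$ is bounded and vanishes at infinity, $\ell=\rho(0)-\rho$.
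- If $y$ is finite, $d>0$ and $(y,d)\ne(0,1)$, then $\ell$ is a positive multiple of $\rho(y+du)-\rho(u)$, plus a constant. This function is not constant: comparing minimizers would force $y=0$, and strict monotonicity would then force $d=1$.
- If $(y,d)=(0,1)$, we may assume that $(y_j,d_j-1)/\theta_j$ tends to a unit vector $(a_1,a_2)$. Then $\ell(u)=(a_1+a_2u)\rho'(u)$, which vanishes at $0$ but not identically.

In each case $\ell$ is continuous, nonconstant, and $o(|u|)$ as $|u|\to\infty$. Such a function is not concave. Hence there are a compact interval $I$ of positive length and $t,\eta>0$ with
$$\min_{I-t}\ell+\min_{I+t}\ell-2\max_I\ell\ge2\eta. \tag{17}$$

Choose $b$ so that $[-b,b]$ contains these three intervals. On $[y_j-bd_j,y_j+bd_j]$, let $g$ equal the minimum of $f$ over that interval, and let it vanish elsewhere. Then
$$\pi_g\ge e^{-2Bb}\Pr(|Z|\le b).$$
In the variable $u=(x-y_j)/d_j$, the PDF $q_g$ becomes $q_j\propto e^{\ell_j}\mathbf 1_{[-b,b]}$. The $\ell_j$ are uniformly bounded on $[-b,b]$, so $q_j(I)$ stays away from zero. For large $j$, (17) gives
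$$q_j(I-t)\,q_j(I+t)\ge e^{\eta\theta_j}q_j(I)^2 .$$
By Lemma 2 and (7), $k(\nu_{y_j,d_j})/\theta_j^2$ stays away from zero. This is a contradiction. ∎

*Lower bound.* Consider a convex-cell quantizer of finite rate and distortion at most $D$. Let $\nu_i=\nu_{Y_i,D_i}$, and let $\mu_{K,i}$ be the $i$th marginal of $\mu_K$. For coordinates with $D_i<1$, put
$$a_i=\mathsf E\,\mathrm{KL}(\mu_{K,i}\|\nu_i),\qquad m_i=\mathsf E\,m(Y_i,D_i).$$
The expected relative entropy in (4), with $\lambda=1$, is at least $\sum a_i$. By Lemmas 1 and 4, it is also at least $c\sum m_i$. Thus
$$H(V|S)-nR(D)\ge c\sum_{i:D_i<1}(a_i+m_i). \tag{18}$$

We claim that
$$a_i+m_i\ge c\,\psi(z),\qquad z=1-D_i. \tag{19}$$
We have $m_i\ge z^2$, which settles the case $z\ge\frac12$. Suppose that $0<z<\frac12$, and put $w_i=\nu_i/f$. By (1),
$$z\le\log(1/D_i)\le\mathsf E\log w_i(X_i). \tag{20}$$
We split the last expectation according to the size of $Y_i$.

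On a cell with $|Y_i|\le1$, boundedness of $\rho'$ and $x\rho'$ gives
$$\sup_x|\log w_i(x)|\le C(|Y_i|+z)\le C\sqrt{m(Y_i,D_i)}.$$
The variational inequality for relative entropy and the identity $\int w_i\nu_i=1+\int(w_i-1)^2f$ then yield
$$\int\log w_i\,d\mu_{K,i}\le\mathrm{KL}(\mu_{K,i}\|\nu_i)+\log\int w_i\nu_i\le\mathrm{KL}(\mu_{K,i}\|\nu_i)+C\,m(Y_i,D_i).$$
These cells contribute at most $a_i+Cm_i$ to (20).

The event $|Y_i|>1$ has probability $p\le m_i$. We always have $\log w_i(X_i)\le\log2+\rho(X_i)-\rho(0)$, and the right side has a finite exponential moment. By Jensen's inequality conditional on the event, its contribution is at most
$$Cp\log(e/p)\le Cm_i\log(e/m_i).$$

Since $m_i\ge z^2$, we have $\log(e/m_i)\le2\log(e/z)$. Thus (20) gives $z\le C(a_i+m_i)\log(e/z)$, which proves (19).

The function $\psi$ is convex and nondecreasing on $(-\infty,1]$. Equations (18) and (19) and Jensen's inequality now give
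$$\frac{H(V|S)}n-R(D)\ge\frac cn\sum_i\psi(1-D_i)\ge c\,\psi(1-D).$$

*Upper bound.* By (6), it suffices to treat small $r=\log(1/D)$. We use a wide central cell, as in the low-rate Gaussian analysis of [22]. Map $[-x_0,x_0]$ to zero, and divide the rest of the line into unit intervals represented by their midpoints. Put
$$p=\Pr(|X|>x_0),\qquad \bar\rho=\mathsf E\big[\rho(X)\mathbf 1_{\{|X|>x_0\}}\big].$$
The central cell contributes at most $p$ to the entropy. An outer cell containing $x$ has probability at least $e^{-B}f(x)$. Hence
$$H(V)\le\bar\rho+(1+B)p. \tag{21}$$

The function $r\mapsto\mathsf E\rho(e^rX)$ has derivative $-\int xf'(x)\,dx=1$ at zero, and a bounded second derivative. For $0<r\le1$ and a constant $C_1$ depending only on $\alpha$, it follows that
$$\mathsf E\rho\big((X-Y)/D\big)\le h_\alpha+r+C_1r^2-\bar\rho+C_1p .$$

By Property 1-2 and $\bar\rho\ge p\rho(x_0)$, we have $\bar\rho-C_1p\ge c\,p\log(e/p)$ for all large $x_0$. The left side is continuous in $x_0$ and tends to zero. For small $r$, we may therefore choose a large $x_0$ with
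$$\bar\rho-C_1p=r+C_1r^2.$$
The distortion is then at most $D$ by (1). Moreover, $p\log(e/p)\le Cr$. This first gives $p\le Cr$, and then $p\le C\psi(r)$. By (21),
$$H(V)-r\le C(r^2+p)\le C\psi(1-D).\qquad∎$$

### B. Proof of Theorem 2

We show that equality would force an optimal test channel to have log-concave likelihoods, and then that no such channel exists.

*Step 1: The dual problem.* This step is the standard dual description of $R^\varphi$; see [21]. The function $R^\varphi$ is convex. It is finite on $(0,\infty)$, since finite quantizers attain arbitrarily small distortion, and it vanishes for large arguments. It therefore has a supporting line of slope $-\lambda<0$ at $D$.

Put $F=R^\varphi(D)+\lambda D$. For a probability measure $Q$, define
$$A_Q(x)=\int e^{-\lambda\varphi(x-y)}Q(dy),\qquad J(Q)=-\mathsf E\log A_Q(X).$$
The Gibbs variational formula gives
$$J(P_Y)\le I(X;Y)+\lambda\mathsf E\varphi(X-Y),\qquad \inf_QJ(Q)=F. \tag{22}$$

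The infimum is attained. Indeed, a minimizing sequence has a vaguely convergent subsequence, along which $A_Q$ converges pointwise. By Fatou's lemma, the limit has $J\le F$. It is nonzero, and has mass one because otherwise normalizing it would lower $J$.

Strict convexity of $-\log$, continuity of $A_Q$ and positivity of $f_X$ show that all minimizers give the same function $A=A_Q$. Define
$$w_y(x)=e^{-\lambda\varphi(x-y)}/A(x),\qquad b(y)=\mathsf Ew_y(X).$$
Mixing a minimizer with a point mass at $y$ gives $\mathsf E\log(1+\epsilon(w_y(X)-1))\le0$. Divide by $\epsilon$ and let $\epsilon\downarrow0$. Monotone convergence gives $b(y)\le1$.

*Step 2: Equality forces log-concavity.* Let $\nu_y=w_yf_X/b(y)$. For $L>0$, let $q_{y,L}$ be the PDF proportional to $w_y\mathbf 1_{[-L,L]}$. Write $\epsilon_{y,L,I,t}$ for the lower bound on $\delta(q_{y,L})$ in Lemma 2. Applying (7) with $g=(\min_{[-L,L]}f_X)\mathbf 1_{[-L,L]}$ gives
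$$k(\nu_y)\ge k_0(y):=\sup_{L,I,t}\Big(\min_{[-L,L]}f_X\Big)\Big(\int_{-L}^Lw_y\Big)\big(1-e^{-\epsilon_{y,L,I,t}}\big).$$
The function $k_0$ is nonnegative and lower semicontinuous, being a supremum of continuous functions. If $k_0(y)=0$, shrinking $I$ to a point shows that $\log w_y$ is midpoint concave, and hence concave.

By (2), Lemma 1 and $b\le1$, every convex-cell quantizer of distortion at most $D$ satisfies
$$H(V|S)\ge\sum_i\mathsf E\big[\log w_{Y_i}(X_i)+k_0(Y_i)\big]\ge nR^\varphi(D)+\sum_i\mathsf Ek_0(Y_i). \tag{23}$$

Suppose that a sequence of such quantizers has rates tending to $R^\varphi(D)$. Choosing a uniformly random coordinate of the $j$th quantizer gives a pair $(X,Y^{(j)})$. Its distortion is at most $D$, and its mutual information is at most the rate. By (23), $\mathsf Ek_0(Y^{(j)})\to0$.

The laws of $Y^{(j)}$ are tight because $\varphi$ is unbounded. Let $Q$ be a weak subsequential limit. By (22) and Fatou's lemma, $Q$ minimizes $J$, so $A_Q=A$. Lower semicontinuity gives $\int k_0\,dQ=0$. Since $\{k_0>0\}$ is open,
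$$\log w_y\text{ is concave for every }y\in\operatorname{supp}Q. \tag{24}$$
Also, $Q$ is not a point mass. If it were concentrated at $y$, we would have $\mathsf E\varphi(X-y)\le D$, and hence $R^\varphi(D)=0$.

*Step 3: Condition (24) is impossible.* Suppose first that the support of $Q$ is unbounded. Take second differences in $x$ of
$$\log w_y(x)=-\lambda\varphi(x-y)-\log A(x),$$
and let $|y|\to\infty$ within the support. By (9) and (24), $\log A$ is convex. It is bounded above by zero, and so is constant. This contradicts the facts that $A>0$ and $A(x)\to0$ as $|x|\to\infty$.

Suppose next that the support is bounded, with endpoints $y_-<y_+$. Monotonicity of $\varphi$ gives
$$\log w_{y_+}(x)\ge0\qquad(x\ge y_+),$$
$$\log w_{y_+}(x)\ge-\lambda\big[\varphi(x-y_+)-\varphi(x-y_-)\big]\qquad(x\le y_-).$$
Summing the second differences in (9), with step $y_+-y_-$, shows that the last bracket is $o(|x|)$. A nonconstant concave function on $\mathbb R$ decreases at least linearly in one direction. Thus $w_{y_+}$ is constant, and the same argument applies to $w_{y_-}$.

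It follows that $\varphi(x-y_+)-\varphi(x-y_-)$ is constant. It vanishes at the midpoint of $y_-$ and $y_+$, so $\varphi$ is periodic. This is impossible for a continuous unbounded function. Therefore $R^\varphi_{\rm cvx}(D)>R^\varphi(D)$. ∎
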